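# Wider Can Be Worse: Every Phase Diagram of Global Convergence Occurs for ReLU Nets in Very High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** He (2022) conjectured that gradient descent on two-layer ReLU networks undergoes a phase transition at a minimal over-parameterization. We prove that trainability need not even be monotone in the width, and for well-conditioned data we determine all the ways in which it can depend on the width at polynomial scale. There is a mixture of eleven Gaussians with 0/1 labels on whose $n$-point samples randomly initialized gradient descent reaches zero loss at width $\log^2 n$, converges to a spurious local minimum at each width between $\log^8 n$ and $n/\log^3 n$, and reaches zero loss again at width $n\log n$. Each outcome has probability tending to one, although the Gram matrix of the inputs tends to the identity in Frobenius norm. This holds for all step sizes at most one with divergent sum, with the output layer either frozen or trained in the fan-in parameterization. More generally, a function $p(\alpha)\in[0,1]$ is almost everywhere the limiting success probability at width $n^\alpha$ for some well-conditioned data if and only if it is measurable and equals one for almost every $\alpha>1$.

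**Keywords:** Over-parameterization, Global Convergence, Re-entrant Phase Transition, Activation Matrix, Gaussian Mixture

## 1 The Big Picture

### 1.1 The Phase Transition Puzzle

Gradient descent (GD) fits the training data when a ReLU network is wide enough and can fail when it is narrow. Experiments on random data show one boundary between the two behaviors (Oymak and Soltanolkotabi, 2020). It is therefore customary to speak of *the* width that a dataset requires.

He (2022) studied this question for $n$ samples in dimension $d\ge n$. He conjectured that the minimal condition is $md=\widetilde\Omega(n^2/\sin\theta^*)$, where $m$ is the width and $\theta^*$ is the smallest angle between the lines spanned by two inputs. He also conjectured a phase transition at the minimal condition. This paper determines which phase diagrams occur.

### 1.2 Prior Art and Limitations

(1) **Sufficient widths.** Let $\lambda_0$ be the least eigenvalue of the neural tangent kernel (NTK) matrix. Up to logarithms and dependence on the failure probability, width $n^6/\lambda_0^4$ suffices (Du et al., 2019). This was improved to $n^4/\lambda_0^4$ (Song and Yang, 2019) and, with a coupled initialization, to $n^2/\lambda_0^2$ (Munteanu et al., 2022). He (2022) states a cubic bound for $d\ge n$. Razborov (2022) treats random inputs, and Chen, Vanden-Eijnden and Bruna (2022) treat linearly independent inputs in a mean-field scaling. Dana, Pillaud-Vivien and Bach (2025) show that logarithmic width suffices for gradient flow when the off-diagonal part of the Gram matrix has norm $O(n^{-1/2})$. Each result certifies a half-line of widths and leaves the widths below it open.

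(2) **Failure of training.** Spurious local minima exist (Safran and Shamir, 2018). Wide networks can converge to non-optimal points because of zero biases on one-dimensional data (Holzmüller and Steinwart, 2022) or small initialization (Boursier and Flammarion, 2024). These works do not show a narrower network succeeding on the same data.

(3) **Costs of width.** Xu and Du (2023) prove that extra neurons slow the learning of a single teacher neuron, but the loss still tends to zero. We know of no earlier theorem in which widening a randomly initialized ReLU network turns high-probability global convergence into high-probability failure.

### 1.3 Reflections and Motivations

With output scaling $1/\sqrt m$, width determines which entries of the activation matrix change during training. This is the scale effect behind lazy training (Chizat, Oyallon and Bach, 2019). Different samples can become lazy at very different widths, and a non-lazy sample may help or harm the others. This raises three questions.

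1. *If GD succeeds at one width, must it succeed at all much larger widths?*
2. *Must the success probability be near zero or one away from a few critical widths?*
3. *Do the extreme angle and the spectrum of the data decide the outcome?*

### 1.4 Contributions and Key Intuitions

**Main Contributions.** All three answers are negative.

1. *Arbitrary phases.* Any finite sequence of success probabilities can be prescribed on any well-separated ranges of widths between about $\log n$ and $n/\log n$ (Theorem 1).
2. *A complete classification.* For well-conditioned data, success above linear width is the only constraint on a measurable phase diagram (Theorem 3).

The form of these statements recalls the prescribed generalization curves for linear regression of Chen, Min, Belkin and Karbasi (2021). The question and the mechanism here are different.

**Key Intuitions.**

1. *Weak correlations add up.* Fitting a large cluster moves the pre-activations of a small, weakly correlated cluster a long way. Neurons with opposite output signs move in opposite directions.
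2. *Two small clusters can detect the width.* Drive two clusters with opposite signs. In a wide network both respond linearly, and their responses cancel. In a narrow network each loses the neurons of one sign, and together they push all neurons in the same direction.
3. *A common push decides the outcome.* Depending on its sign, it turns every neuron on or every neuron off on a further cluster.

### 1.5 Main Mathematical Tools

We use the central limit theorem, Gaussian concentration for Lipschitz functions, and the Hoeffding and Bernstein inequalities (see Vershynin, 2018). Once the sample and initialization are fixed, the argument is deterministic.

### 1.6 Roadmap of the Paper

Section 2 sets up the model and Section 3 states the results. Section 4 proves them. Section 5 discusses limitations and conjectures.

## 2 Problem Formulation

### 2.1 Network Architecture and Model Setup

Let $\phi(z)=\max\{z,0\}$ and $\phi'(z)=\mathbb I\{z\ge0\}$. For unit inputs $x_1,\dots,x_n\in\mathbb R^d$ and labels $|y_i|\le1$, set

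$$f_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top x_i),\qquad \mathcal L=\frac12\sum_{i=1}^n(f_i-y_i)^2 .$$

Initially $w_r(0)\sim\mathcal N(0,I_d)$ and $a_r(0)=\sigma_r$ is a uniform sign, all independently. GD is the iteration

$$W(k+1)=W(k)-\eta_k\nabla_W\mathcal L,\qquad a(k+1)=a(k)-\chi\,\eta_k\nabla_a\mathcal L .$$

A schedule is *admissible* if $0<\eta_k\le1$ and $\sum_k\eta_k=\infty$. Two values of the relative rate $\chi$ are of particular interest.

- $\chi=0$ freezes the output layer, as in Du et al. (2019) and He (2022).
- $\chi=m/d$ is ordinary training of both layers in the fan-in parameterization. There the inputs are $\sqrt d\,x_i$, the weights are $w_r/\sqrt d$ and $a_r/\sqrt m$, and both layers use the step $\eta_k/d$.

A *labelled mixture* has finitely many clusters $c$, each with a weight $\pi_c$, a mean $\mu_c$ and a label in $\{0,1\}$. To draw a sample, pick $c$ with probability $\pi_c$, draw a vector from $\mathcal N(\mu_c,I_d/d)$, normalize it to unit length, and attach the label of $c$.

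### 2.2 Notations

Write $X=(x_1,\dots,x_n)$, $G=X^\top X$ and $\kappa=\|X\|_2/\sigma_{\min}(X)$. The activation matrix has entries $\mathbb I\{w_r^\top x_i\ge0\}$, and a neuron is *active* on a sample when this entry is one. We write $i\in c$ if sample $i$ comes from cluster $c$, and $n_c$ for the number of such samples. The elapsed time is $t_k=\sum_{k'<k}\eta_{k'}$. The mean initial output, given the signs, is

$$\zeta=\frac1{\sqrt{2\pi m}}\sum_{r=1}^m\sigma_r .$$

## 3 Theoretical Guarantees and Implications

**Theorem 1 (Any Sequence of Phases Occurs).** *Fix $q\ge1$ and $p_1,\dots,p_q\in[0,1]$, and set $p_{q+1}=1$. Let $L,M_1,\dots,M_q,d$ depend on $n$, with*

$$L/\log n\to\infty,\qquad M_0=1,\qquad M_\ell\ge L^2M_{\ell-1},\qquad M_q=o(n),\qquad d\ge Ln^2 .$$

*Define the ranges of widths*

$$I_\ell=[LM_{\ell-1},\,M_\ell/L]\quad(1\le\ell\le q),\qquad I_{q+1}=[LM_q,\,n^2].$$

*There is a labelled mixture $\mathcal D_n$ with $4q+3$ clusters such that the following holds for each fixed $\delta\in(0,1)$, with probability $1-o(1)$ over $n$ i.i.d. samples.*

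*The Gram matrix satisfies $\|G-I\|_{\rm F}=o(1)$. For every $\ell\le q+1$ and every $m\in I_\ell$ there are events $\mathcal E^+,\mathcal E^-$ on the initialization with*

$$\mathbb P(\mathcal E^+)\ge p_\ell-\delta,\qquad \mathbb P(\mathcal E^-)\ge1-p_\ell-\delta,$$

*such that, for all admissible schedules and all $0\le\chi\le1/(Ln)$:*

1. *On $\mathcal E^+$ the parameters converge to a point of zero loss, and $\sum_k\eta_k\|f(k)-y\|_1=O(n)$.*
2. *On $\mathcal E^-$ they converge to a local minimum of loss $(1+o(1))\,n/(2M_q)$, although zero loss is attainable by changing $W$ alone.*

**Remark.** The events do not depend on the schedule, so warm-up, decay and adaptive choices of admissible steps cannot change the outcome. If $d\ge Ln^3$, the fan-in parameterization is covered at every width in the theorem.

Taking $q=2$, $(p_1,p_2)=(1,0)$, $L=\log^2n$, $M_1=\log^6n$ and $M_2=n/\log n$ gives the following.

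**Corollary 2 (Wider Can Be Worse).** *On $n$ samples from a suitable mixture of eleven Gaussians, GD as in Theorem 1 has the outcome below with probability $1-o(1)$, uniformly over each range.*

| Width | Outcome |
|---|---|
| $\log^2n\le m\le\log^4n$ | zero loss |
| $\log^8n\le m\le n/\log^3n$ | spurious local minimum |
| $n\log n\le m\le n^2$ | zero loss |

**Remark.** The failure can affect many samples. With $M_2=\log^{12}n$ instead, widths between $\log^8n$ and $\log^{10}n$ leave about $n/\log^{12}n$ samples unfitted.

Now consider a sequence of datasets with $d\ge n$, and call it *well-conditioned* if $\kappa=n^{o(1)}$. Let $P_n(m)$ be the probability that $\mathcal L(k)\to0$ at width $m$, with $\chi=0$ and $\eta_k=\|X\|_2^{-2}$. We call $p$ a *phase diagram* of the sequence if $P_n(\lceil n^\alpha\rceil)\to p(\alpha)$ for almost every $\alpha>0$.

**Theorem 3 (Classification of Phase Diagrams).** *A function $p:(0,\infty)\to[0,1]$ is a phase diagram of a well-conditioned sequence if and only if it is Lebesgue measurable and equals one almost everywhere on $(1,\infty)$. Every such $p$ is realized with $d=n$, labels in $\{0,1\}$ and $\|G-I\|_{\rm F}\to0$.*

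These results have three consequences.

1. *A dataset need not have a critical width.* Success and failure can alternate any number of times. The success probability can also stay near $1/2$ over a polynomial range. He's phase transition conjecture is thus false as a statement about a single threshold for each dataset. A transition does occur for the worst case over well-conditioned sequences, at $m=n^{1+o(1)}$.

2. *The usual data parameters do not decide the outcome.* Our datasets have $\theta^*\to\pi/2$ and $\kappa\to1$. By Lemmas 4 and 5, the initial hidden-layer NTK matrix is $\frac12I+o(1)$ in operator norm in successful and failing phases alike.

3. *Dimension does not replace width.* Failure persists for arbitrarily large $d$, so the conjectured condition on $md$ is not sufficient. If $d$ is replaced by the rank $n$, that condition gives the correct worst-case exponent for well-conditioned data.

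## 4 Convergence Analysis: The Origin of Re-entrant Phases

### 4.1 High-Level Proof Strategy and Roadmap

**Step 1: Building the data.** We arrange clusters in three levels, called sources, gates and target.

**Step 2: Examining the initialization.** We control the rows and columns of the initial activation matrix.

**Step 3: Solving the one-sample problem.** Each sample sees the others through an external field. We compute its response to three kinds of field.

**Step 4: Connecting the levels.** An induction over all iterations shows that influence passes from sources to gates to target, and that all feedback is negligible.

In Sections 4.2, 4.3 and 4.5, $n$ is large and constants $C$ may depend on $q$, $(p_\ell)$ and $\delta$. All $O(\cdot)$ and $o(\cdot)$ terms there are uniform in the width, the schedule, $\chi$, the time, and the sample and neuron indices.

### 4.2 The Mixture and Its Gram Matrix

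Set $\rho=(\log n/L)^{1/8}$, so that $\rho\to0$.

Let $\zeta_\infty\sim\mathcal N(0,1/(2\pi))$. For $\lambda\in[0,1]$, the function $x\mapsto\lambda|1-x|-(1-\lambda)|x|$ has at most two zeros. The probability that it is positive at $\zeta_\infty$ therefore moves continuously from $0$ to $1$ with $\lambda$. For $\ell\le q$ choose $\lambda_\ell$ so that

$$\Phi_\ell(x):=\lambda_\ell|1-x|-(1-\lambda_\ell)|x|\qquad\text{satisfies}\qquad\mathbb P(\Phi_\ell(\zeta_\infty)>0)=p_\ell .$$

Taking successive differences gives numbers $\omega_{\ell\iota}$, for $\iota\in\{0,1\}$, with

$$\Phi_\ell(x)=\sum_{\ell'=\ell}^q\ \sum_{\iota=0}^1\omega_{\ell'\iota}\,|\iota-x| .\tag{1}$$

The clusters are as follows, where $\iota\in\{0,1\}$ and $1\le\ell\le q$.

| Cluster $c$ | Level $h(c)$ | Label | Weight $\pi_c$ |
|---|---|---|---|
| $\mathrm{src}(\iota)$ | 0 | $\iota$ | half of the remaining mass, $\frac12-o(1)$ |
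| $\mathrm{gate}(\ell,\iota,\pm)$ | 1 | 0 | $1/M_\ell$ |
| $\mathrm{tgt}$ | 2 | 1 | $1/M_q$ |

Let $A$ be the symmetric matrix indexed by clusters whose only nonzero off-diagonal entries are given by

$$A_{\mathrm{gate}(\ell,\iota,\pm),\,\mathrm{src}(\iota)}=\pm\sqrt2,\qquad A_{\mathrm{tgt},\,\mathrm{gate}(\ell,\iota,\pm)}=-\omega_{\ell\iota}.$$

Give it a constant diagonal large enough to make it positive semidefinite. We can then choose means with

$$\langle\mu_c,\mu_{c'}\rangle=\frac{\rho A_{cc'}}{n\sqrt{\pi_c\pi_{c'}}}.$$

This defines $\mathcal D_n$.

**Lemma 4 (Gram Matrix).** *With probability $1-o(1)$, we have $n_c=(1+o(1))n\pi_c$ for all $c$, and for all distinct $i\in c$, $j\in c'$,*

$$G_{ij}=(1+o(1))\frac{\rho A_{cc'}}{n\sqrt{\pi_c\pi_{c'}}}+O(\rho^4/n).\tag{2}$$

*Consequently, column $i$ of $G-I$ has norm $O(\rho/\sqrt{n_c})$, and $\|G-I\|_{\rm F}=O(\rho)$.*

**Proof.** Since $n\pi_c\to\infty$, Chebyshev's inequality gives the cluster sizes. Before normalization, sample $i$ is $\mu_c+\xi_i$ with $\xi_i\sim\mathcal N(0,I/d)$ and $\|\mu_c\|^2=O(\rho)$. By Gaussian tails, Bernstein's inequality and a union bound, the quantities $\langle\mu_c,\xi_j\rangle$, $\langle\xi_i,\xi_j\rangle$ for $i\ne j$, and $\|\xi_i\|^2-1$ are all $O(\sqrt{\log n/d})=O(\rho^4/n)$. Normalization multiplies each vector by $1+o(1)$. This proves (2), and summing squares gives the norm bounds. ∎

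We fix a sample with these properties.

### 4.3 Characterizing the Initial Activation Matrix

Write $z_{ir}(0)=w_r(0)^\top x_i$. Call a finite family of reals *balanced* if a fraction $\frac12+O(\rho)$ of its members exceed $\rho$ and a fraction $\frac12+O(\rho)$ lie below $-\rho$.

**Lemma 5 (Initial Activation Matrix).** *Let $L\le m\le n^2$. With probability at least $1-\delta/2$:*

*(a) $|\zeta|\le C$, and $|\zeta|$, $|1-\zeta|$ and all $|\Phi_\ell(\zeta)|$ are at least $1/C$.*

*(b) All $|z_{ir}(0)|$ and $|f_i(0)|$ are at most $Z:=C\sqrt{\log n}$, and $\sum_if_i(0)^2\le Cn$.*

*(c) Every row $(z_{ir}(0))_{r\le m}$ is balanced.*

*If $m\le n/L$, the event can be chosen so that in addition:*

*(d) The column $(z_{ir}(0))_{i\in c}$ is balanced for every $r$, whenever $c$ is a source or a gate of index less than $q$.*

*(e) For every $r$ and every source $c$, $\ n_c^{-1}\sum_{i\in c}\mathbb I\{z_{ir}(0)\ge0\}f_i(0)=\zeta/2+o(1)$.*

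**Proof.** Part (a) follows from the central limit theorem, because the functions involved are continuous with finitely many zeros.

Each row is a standard Gaussian vector. Given the signs, $f_i(0)$ is a 1-Lipschitz function of that row with mean $\zeta$. Also $\mathbb Ef_i(0)^2=1/2$. Gaussian concentration and Markov's inequality give (b). Hoeffding's inequality gives (c), since $m\rho^2\ge\rho^{-6}\log n$.

For (d) and (e) we compare with orthonormal inputs. Let $x_i'$ be the columns of $XG^{-1/2}$, and let $z'_{ir}$ and $f_i'$ be the corresponding initial pre-activations and outputs. The $z'_{ir}$ are independent standard Gaussians. Since $|\sqrt\lambda-1|\le|\lambda-1|$, Lemma 4 gives $\|x_i-x_i'\|=O(\rho/\sqrt{n_c})$. Thus with probability $1-o(1)$,

$$|z_{ir}(0)-z'_{ir}|\le C\rho\sqrt{\log n/n_c}\qquad(i\in c,\ r\le m).$$

The clusters in (d) have $n_c\ge L$, so this error is at most $\rho$. Hoeffding's inequality for the events $z'_{ir}>2\rho$ and $z'_{ir}<-2\rho$ proves (d).

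For a source, $|f_i(0)-f_i'|\le C\rho\sqrt{m\log n/n}=o(1)$. Given signs satisfying (a), the variables $\mathbb I\{z'_{ir}\ge0\}f_i'$ are independent over $i$ and have bounded sub-Gaussian norm. Their mean is $\zeta/2+\sigma_r/(2\sqrt{2\pi m})$. Hence, with probability $1-o(1)$, their average is $\zeta/2+o(1)$ for all $r$. By (d), the primed and unprimed indicators differ for only $O(\rho n)$ indices $i$. By (b) and Cauchy–Schwarz, these change the average by $O(\sqrt\rho)$. This proves (e). ∎

### 4.4 One Sample in an External Field

In this subsection constants are absolute, and $\epsilon>0$ is below a sufficiently small absolute constant.

A *driven sample* with label $y$ and horizon $K$ is a sequence $z(0),\dots,z(K)\in\mathbb R^m$. Define its scaled residual, its own update and its own displacement by

$$u(k)=\frac1m\sum_r\sigma_r\phi(z_r(k))-\frac y{\sqrt m},\qquad v_r(k)=-\eta_k\sigma_ru(k)\,\mathbb I\{z_r(k)\ge0\},\qquad S(k)=\sum_{k'<k}v(k').$$

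The *field* $H$ accounts for the rest of the motion:

$$z(k)=z(0)+S(k)+H(k).$$

With $\Delta H(k)=H(k+1)-H(k)$, the two total variations are

$$V=\sum_{k<K}\|v(k)\|_\infty,\qquad F=\sum_{k<K}\|\Delta H(k)\|_\infty .$$

Unless otherwise stated, hypotheses and conclusions below concern all $r$ and all $k\le K$.

For a scalar sequence $g$, define $Tg$ by

$$(Tg)(0)=0,\qquad(Tg)(k+1)=(1-\eta_k/2)(Tg)(k)+(\eta_k/2)g(k).$$

This map is linear, and $|(Tg)(k)|\le\max_{k'<k}|g(k')|$. Put $b_1=T1$ and $b_2=Tb_1$.

**Lemma 6 (Time Profiles).** *Each $g\in\{b_1,b_2\}$ takes values in $[0,1]$, tends to $1$, is at least $1/2$ once $t_k\ge8$, and satisfies*

$$g(k+1)-g(k)\ge\tfrac{\eta_k}2\big(\sqrt{g(k)}-g(k)\big)\ge0 .$$

**Proof.** Let $N_k$ be a sum of independent Bernoulli variables with means $\eta_{k'}/2$, $k'<k$. The recursions give $b_1(k)=\mathbb P(N_k\ge1)$ and $b_2(k)=\mathbb P(N_k\ge2)$. For $t_k>2$, Chebyshev's inequality gives $\mathbb P(N_k\le1)\le(t_k/2)/(t_k/2-1)^2$. This proves the first three claims.

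The last claim follows from $\sqrt{b_1}\le1$ and $\sqrt{b_2}\le b_1$. The latter holds by induction, since $b_2(k)\le b_1(k)^2$ implies $b_2(k+1)\le b_1(k)b_1(k+1)\le b_1(k+1)^2$. ∎

**Lemma 7 (Linear Response).** *Suppose that at least $(\frac12-\epsilon)m$ coordinates of $z(0)$ exceed $\rho$, at least $(\frac12-\epsilon)m$ lie below $-\rho$, and $V+F\le\rho$. Put $D=|u(0)|+F$. Then $V\le4D$.*

*If also $|H_r(k)-\sigma_rg(k)|\le E$ for a scalar sequence $g$, then for every $r$ with $|z_r(0)|>\rho$,*

$$S_r(k)=-\sigma_r\,\mathbb I\{z_r(0)\ge0\}\,\big(2u(0)b_1(k)+(Tg)(k)\big)+O(E+\epsilon D).$$

**Proof.** Coordinates with $|z_r(0)|>\rho$ keep their sign. Secant slopes of $\phi$ lie in $[0,1]$, and they equal one on coordinates that stay positive. Hence, for some $\nu_k\in[\frac14,1]$,

$$|u(k+1)|\le(1-\eta_k\nu_k)|u(k)|+\|\Delta H(k)\|_\infty .\tag{3}$$

Summing gives $V\le\sum_{k<K}\eta_k|u(k)|\le4D$.

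Let $\psi(k)=-\sum_{k'<k}\eta_{k'}u(k')$. Then $S_r=\sigma_r\psi$ if $z_r(0)>\rho$, and $S_r=0$ if $z_r(0)<-\rho$. At most $2\epsilon m$ coordinates remain, and each moves by at most $5D$. Therefore

$$u(k)=u(0)+\tfrac12(\psi(k)+g(k))+O(E+\epsilon D).$$

Substituting into $\psi(k+1)=\psi(k)-\eta_ku(k)$ gives $\psi=-T(2u(0)+g)+O(E+\epsilon D)$. ∎

Next we show that a strong field takes effect before the sample can oppose it.

**Lemma 8 (Start-up).** *Let $g\in\{b_1,b_2\}$ and $\gamma>0$. Suppose $|y|/\sqrt m\le\epsilon\gamma$ and $|z_r(0)+H_r(k)|\le\gamma(g(k)+\epsilon)$. Let $k_0$ be the first index with $g(k_0)\ge\sqrt\epsilon$. Then $t_{k_0}\le9$ and*

$$\sum_{k<\min(k_0,K)}\|v(k)\|_\infty\le C\gamma\min\{\epsilon^{1/2},\ \epsilon^{1/4}g(k_0)\}.$$

**Proof.** Lemma 6 gives $t_{k_0}\le9$. Since $|u|\le\|z\|_\infty+|y|/\sqrt m$,

$$\|v(k)\|_\infty\le\eta_k\Big(\gamma g(k)+2\epsilon\gamma+\sum_{k'<k}\|v(k')\|_\infty\Big).$$

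By the discrete Gronwall inequality, the sum in the lemma is at most $e^9\gamma\big(\sum_{k<k_0}\eta_kg(k)+18\epsilon\big)$.

For $k<k_0$ we have $g(k)<\sqrt\epsilon$, which gives the first bound. For such $k$ we also have $g(k)\le2\epsilon^{1/4}(\sqrt{g(k)}-g(k))$. Lemma 6 then gives $\eta_kg(k)\le4\epsilon^{1/4}(g(k+1)-g(k))$. Telescoping and using $\epsilon\le\sqrt\epsilon\,g(k_0)$ gives the second bound. ∎

**Lemma 9 (Rectified Response).** *Suppose $y=0$, $|\sum_r\sigma_r|\le\epsilon m$, $\beta\ne0$, and*

$$|z_r(0)+H_r(k)-\sigma_r\beta\,b_1(k)|\le\epsilon|\beta| .$$

*Then $V\le C(|\beta|+F)$ and*

$$S_r(k)=-|\beta|\,b_2(k)\,\mathbb I\{\sigma_r\beta>0\}+O(\sqrt\epsilon\,|\beta|).$$

**Remark.** The responses to $\beta$ and $-\beta$ sum to $-|\beta|b_2$ on every neuron. In Lemma 7 the responses to opposite fields cancel. This difference lets the data detect the width.

**Proof.** Since $y=0$, reversing all signs leaves $v$ unchanged, and the definitions are positively homogeneous in $z$. We may therefore take $\beta=1$. Then $z_r$ is within $\epsilon$ of $\sigma_rb_1+S_r$.

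Apply Lemma 8 with $g=b_1$ and $\gamma=1$. Up to time $k_0$, both $S_r$ and $b_2=Tb_1$ are $O(\sqrt\epsilon)$. It remains to treat $k_0\le k\le K$.

*Step 1: Negative neurons switch off.* If $\sigma_r=-1$, then

$$z_r(k)\le-b_1(k)+C\epsilon^{1/4}b_1(k_0)+\epsilon<0 .$$

This holds at $k_0$ by Lemma 8. It persists because $S_r$ does not change while the neuron is inactive. Thus $S_r=O(\sqrt\epsilon)$ for these neurons. With $P=\{r:\sigma_r=1\}$ and $\bar z=\max_{r\in P}\phi(z_r)$, we obtain

$$0\le u=\frac1m\sum_{r\in P}\phi(z_r)\le\tfrac23\bar z .$$

In particular, $S_r$ is nonincreasing and $z_r\le2$ for $r\in P$.

*Step 2: Positive neurons stay together.* Let $B(k)=\max_PS_r(k)-\min_PS_r(k)$. A difference $S_r-S_{r'}$ changes only if one neuron, say $r$, is active and the other is not. In that case $S_r-S_{r'}\ge-2\epsilon$ and $\bar z\le B+2\epsilon$. The difference decreases by $\eta_ku\le\frac23(B+2\epsilon)$. Hence

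$$B(k+1)\le\max\{B(k),\tfrac23B(k)+4\epsilon\}\le\max\{B(k),12\epsilon\}.$$

So the values $z_r(k)$, $r\in P$, always lie within $C\sqrt\epsilon$ of one another.

*Step 3: The response.* Fix $r\in P$. The quantity $b_1+S_r$ does not decrease while $r$ is inactive. After a step at which $r$ is active, it is at least

$$z_r-\epsilon-\tfrac23(z_r+C\sqrt\epsilon)\ge-C\sqrt\epsilon .$$

Thus $b_1+S_r\ge-C\sqrt\epsilon$ throughout. It follows that

$$u\,\mathbb I\{z_r\ge0\}=\tfrac12(b_1+S_r)+O(\sqrt\epsilon).$$

Indeed, for active $r$ this follows from Step 2 and $|P|/m=\frac12+O(\epsilon)$. For inactive $r$ both sides are $O(\sqrt\epsilon)$. Therefore $Y=S_r+b_2$ satisfies

$$Y(k+1)=(1-\eta_k/2)Y(k)+\eta_kO(\sqrt\epsilon),$$

and so $Y=O(\sqrt\epsilon)$.

*Step 4: Total variation.* Because $\eta_ku\le\bar z$, considering active and inactive neurons separately gives

$$\bar z(k+1)\le\bar z(k)-\eta_ku(k)+\|\Delta H(k)\|_\infty .$$

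Hence $\sum_{k_0\le k<K}\eta_ku(k)\le2+F$. ∎

**Lemma 10 (All On or All Off).** *Suppose $|y|\le1\le\epsilon|\gamma|$, $|\sum_r\sigma_r|\le\epsilon m$, and*

$$|z_r(0)+H_r(k)-\gamma\,b_2(k)|\le\epsilon|\gamma| .$$

*Let $k_0$ be the first index with $b_2(k_0)\ge\sqrt\epsilon$. Then $V\le C(|\gamma|+F)$, and $z_r(k)/\gamma\ge b_2(k)/2$ for $k_0\le k\le K$.*

**Proof.** Lemma 8 handles the steps before $k_0$. Put $E=\epsilon^{1/4}|\gamma|b_2(k_0)$ and note that $\epsilon|\gamma|\le E$. For $k\ge k_0$, Lemma 8 gives

$$z_r(k)=\gamma b_2(k)+S_r(k)-S_r(k_0)+O(E).\tag{4}$$

This proves the asserted bound on $z_r(k_0)$. If $\gamma<0$, induction in (4) shows that every neuron stays inactive and $S$ stays constant, which proves both claims.

Let $\gamma>0$, and suppose the bound holds from time $k_0$ to time $k$. All neurons are active at these times. Hence $S_r(k')-S_r(k_0)=\sigma_r\psi(k')$ for $k_0\le k'\le k+1$, where $\psi(k_0)=0$ and $\psi(k'+1)=\psi(k')-\eta_{k'}u(k')$.

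By (4) and the balance of signs, $u(k')=\psi(k')+O(E)$ for $k_0\le k'\le k$. Since $\eta_{k'}\le1$, this yields $\psi(k+1)=O(E)$, with a constant independent of $k$. Now (4) gives the bound at time $k+1$. Finally, (3) holds with $\nu_k=1$ from time $k_0$ on, and $|u(k_0)|\le C\gamma$. Summing it bounds $V$. ∎

### 4.5 Piecing the Levels Together: Proof of Theorem 1

Fix $m\in I_\ell$ and an initialization as in Lemma 5.

**Step 1: GD as a system of driven samples.** Put $\tau_r(k)=\sigma_ra_r(k)$ and $z_{ir}(k)=\tau_r(k)\,w_r(k)^\top x_i$. When $\chi=0$, we have $\tau_r\equiv1$. Regard each $z_i$ as a driven sample with label $y_i$, and define $u_i,v_i,S_i,H_i,V_i,F_i$ as in Section 4.4.

Whenever all $\tau_r(k)$ are positive, $u_i=(f_i-y_i)/\sqrt m$, and GD reads

$$w_r(k+1)=w_r(k)+\tau_r(k)\sum_jv_{jr}(k)x_j,\qquad \tau_r(k+1)=\tau_r(k)+\frac{\chi}{\tau_r(k)}\sum_jv_{jr}(k)z_{jr}(k).\tag{5}$$

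Consequently,

$$\Delta H_{ir}(k)=\sum_{j\ne i}G_{ij}v_{jr}(k)+\big(\tau_r(k+1)\tau_r(k)-1\big)\sum_jG_{ij}v_{jr}(k)+\frac{\tau_r(k+1)-\tau_r(k)}{\tau_r(k)}\,z_{ir}(k).\tag{6}$$

**Step 2: Scales and the induction hypothesis.** Give cluster $c$ the scale

$$s_c=\frac{\rho^{h(c)}}{\sqrt{\pi_cm}} .$$

For $i\in c$, put $s_i=(1+|f_i(0)|)s_c$ if $c$ is a source, and $s_i=s_c$ otherwise. Lemma 5(b) gives

$$\sum_{i\in c}s_i\le Cn\pi_cs_c,\qquad\sum_is_i\le\frac{Cn}{\sqrt m},\qquad\sum_is_i^2\le\frac{Cn}m,\qquad\max\{m^{-1/2},|u_i(0)|\}\le s_i .\tag{7}$$

Outside the sources, $\sqrt m\,s_c\ge\rho^2L$, so there even $u_i(0)=o(s_c)$.

Call a cluster *lazy* if it is a source or $\pi_cm\ge L$. Call it *saturated* if $\pi_cm\le1/L$. Then

$$s_i\le C\rho^4\ \text{ on lazy clusters},\qquad s_c\ge\rho^{-2}\sqrt{\log n}\ \text{ on saturated clusters}.\tag{8}$$

Since $m\in I_\ell$, gates of index less than $\ell$ are lazy and the other gates are saturated. The target is saturated if $\ell\le q$ and lazy if $\ell=q+1$.

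We prove the following statement by induction on the horizon $K$, for all $i$ and $r$:

$$V_i\le s_i/\sqrt\rho,\qquad\text{and}\qquad\tfrac12\le\tau_r(k)\le2,\quad\|z_i(k)\|_\infty\le Z+s_i/\sqrt\rho\quad\text{for }k<K.\tag{$\star_K$}$$

It is trivial for $K=0$. Assume it for $K$. Let $\Lambda_h$ be the maximum of $V_i/s_i$ over level $h$, and put $\Lambda_{-1}=0$.

**Step 3: Only the previous level matters.** By (5), (7) and $\chi n\le\rho^8/\log n$,

$$\sum_{k<K}\|\tau(k+1)-\tau(k)\|_\infty\le\frac{C\chi}{\rho}\sum_js_j(Z+s_j)\le\frac{C\rho^7}{\sqrt{m\log n}} .\tag{9}$$

Fix $i\in c$ and insert (2) into the first sum in (6). The additive error in (2) contributes total variation at most $C(\rho^4/n)\sum_jV_j\le C\rho^3s_i$. The main term from a cluster $c'$ contributes at most

$$\frac{C\rho|A_{cc'}|}{n\sqrt{\pi_c\pi_{c'}}}\sum_{j\in c'}V_j\le C|A_{cc'}|\,\rho^{1+h(c')-h(c)}\Lambda_{h(c')}\,s_c .$$

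This is $O(\sqrt\rho\,s_c)$ when $h(c')\ge h(c)$. It vanishes when $h(c')=h(c)-2$, since then $A_{cc'}=0$.

These bounds also give $\sum_j|G_{ij}|V_j\le Cs_i/\sqrt\rho$. By (9), the last two terms of (6) therefore contribute total variation $O(\rho^6s_i)$.

Write $\bar S_{cr}=n_c^{-1}\sum_{i\in c}S_{ir}$. When $h(c')=h(c)-1$, we have $\rho\sqrt{\pi_{c'}/\pi_c}=s_c/s_{c'}$. Altogether,

$$F_i\le C\big(\Lambda_{h(c)-1}+\sqrt\rho\big)s_i,\tag{10}$$

$$H_{ir}(k)=s_c\sum_{c':\,h(c')=h(c)-1}A_{cc'}\frac{\bar S_{c'r}(k)}{s_{c'}}+o\big((1+\Lambda_{h(c)-1})s_i\big).\tag{11}$$

On a lazy cluster, (8) and (10) give $V_i+F_i\le Cs_i/\sqrt\rho\le\rho$. By Lemma 5(c), Lemma 7 applies there with $\epsilon=O(\rho)$.

In Steps 4–6 we assume $\ell\le q$. Then $m\le n/L$, and all parts of Lemma 5 are available.

**Step 4: The sources.** Let $c=\mathrm{src}(\iota)$ and $i\in c$. By (10), $F_i=o(s_i)$. Lemma 7 with $g=0$ gives $\Lambda_0\le C$ and, if $|z_{ir}(0)|>\rho$,

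$$S_{ir}(k)=\frac{2\sigma_rb_1(k)}{\sqrt m}\,\mathbb I\{z_{ir}(0)\ge0\}\,(\iota-f_i(0))+o(s_i).$$

For each $r$, there are $O(\rho n)$ other indices $i\in c$. For them, the same formula holds with error $O(s_i)$. By (7) and Cauchy–Schwarz, they affect the average by $O(\sqrt{\rho/m})$. Lemma 5(d,e) and $s_c=(\sqrt2+o(1))/\sqrt m$ now give

$$\bar S_{cr}(k)/s_c=\sigma_r(\iota-\zeta)\,b_1(k)/\sqrt2+o(1).$$

**Step 5: The gates.** Let $c=\mathrm{gate}(\ell',\iota,\pm)$ and $i\in c$. Put $\beta_c=\pm(\iota-\zeta)s_c$, so that $s_c/C\le|\beta_c|\le Cs_c$ by Lemma 5(a). From (10), (11) and Step 4,

$$F_i\le Cs_c,\qquad H_{ir}(k)=\sigma_r\beta_cb_1(k)+o(s_c).$$

If $\ell'<\ell$, apply Lemma 7 with $g=\beta_cb_1$, and average using Lemma 5(d). Since $u_i(0)=o(s_c)$,

$$\bar S_{cr}(k)=-\tfrac12\sigma_r\beta_cb_2(k)+o(s_c).$$

If $\ell'\ge\ell$, then $Z=o(s_c)$ by (8). Also $\sum_r\sigma_r=O(\sqrt m)$. So Lemma 9 applies with $\epsilon=o(1)$, and

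$$\bar S_{cr}(k)=-|\beta_c|\,b_2(k)\,\mathbb I\{\sigma_r\beta_c>0\}+o(s_c).$$

In both cases $V_i\le Cs_c$, so $\Lambda_1\le C$. Adding the two signs yields

$$\sum_{c=\mathrm{gate}(\ell',\iota,\pm)}\frac{\bar S_{cr}(k)}{s_c}=-|\iota-\zeta|\,b_2(k)\,\mathbb I\{\ell'\ge\ell\}+o(1).\tag{12}$$

**Step 6: The target.** For $i\in\mathrm{tgt}$, equations (1) and (10)–(12) give

$$F_i\le Cs_{\rm tgt},\qquad H_{ir}(k)=\gamma\,b_2(k)+o(s_{\rm tgt}),\qquad\gamma:=\Phi_\ell(\zeta)\,s_{\rm tgt}.$$

By Lemma 5(a) and (8), Lemma 10 applies with $\epsilon=o(1)$, chosen independently of $K$. Hence $\Lambda_2\le C$ and

$$z_{ir}(k)/\gamma\ge b_2(k)/2\qquad(i\in\mathrm{tgt},\ k_0\le k\le K).\tag{13}$$

**Step 7: Closing the induction.** If $\ell=q+1$, every cluster is lazy. Then (10) and the first part of Lemma 7 give $\Lambda_0,\Lambda_1,\Lambda_2\le C$ in turn.

Thus in every phase $V_i+F_i\le Cs_i$, with $C$ independent of $K$. It follows that $\|z_i(K)-z_i(0)\|_\infty\le Cs_i$, and hence $\|v_i(K)\|_\infty\le|u_i(K)|\le Cs_i$. By (9), $\tau_r(K)=1+o(1)$. Since $1/\sqrt\rho\to\infty$, statement $(\star_{K+1})$ follows. All the estimates therefore hold for all time.

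**Step 8: Identifying the limit.** Since $\sum_k\|v_i(k)\|_\infty\le Cs_i$, the parameters converge by (5) and (9).

If $z_{ir}(\infty)>0$ for some $r$, then $\|v_i(k)\|_\infty=\eta_k|u_i(k)|$ for large $k$. As $\sum_k\eta_k=\infty$, this forces $u_i(\infty)=0$. If there is no such $r$, then $f_i(\infty)=0$. So every sample with label zero is fitted. Every lazy sample is also fitted, because it retains a positive pre-activation by (8) and Lemma 5(c). This settles $\ell=q+1$ and leaves only the target when $\ell\le q$.

- If $\Phi_\ell(\zeta)>0$, all limiting target pre-activations are positive by (13). The limiting loss is zero.
- If $\Phi_\ell(\zeta)<0$, they are all strictly negative. The limiting loss is $n_{\rm tgt}/2=(1+o(1))n/(2M_q)$. Nearby parameters also give output zero on the target, so the limit is a local minimum.

In the second case zero loss is still attainable. The inputs are linearly independent, so for a neuron with $a_r>0$ we can solve $a_rw_r^\top x_i=\sqrt m\,y_i$ for all $i$, and set the other hidden weights to zero.

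For the residual bound, note that $\eta_k|f_i(k)-y_i|=\sqrt m\,\|v_i(k)\|_\infty$ unless $y_i=1$ and no neuron is active on $x_i$. In a successful run this exception occurs only on the target before time $k_0$, and it contributes at most $t_{k_0}\le9$ per sample. By (7), $\sum_k\eta_k\|f(k)-y\|_1=O(n)$.

Finally, for $\ell\le q$ let $\mathcal E^\pm$ be the intersection of the event of Lemma 5 with $\{\pm\Phi_\ell(\zeta)>0\}$. Since $m\ge L\to\infty$, the central limit theorem gives the stated probabilities. For $\ell=q+1$, let $\mathcal E^+$ be the event of Lemma 5 and let $\mathcal E^-$ be empty. Theorem 1 is proved. ∎

### 4.6 Above Linear Width: Proof of Theorem 3

Necessity rests on a lazy-training estimate. It combines the lower bound on the gradient by active neurons, used by Chen, Vanden-Eijnden and Bruna (2022), with the usual count of activation changes (Du et al., 2019; Oymak and Soltanolkotabi, 2020). We include the proof for completeness.

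**Lemma 11 (Success Above Linear Width).** *Let $d\ge n$, $\underline\sigma=\sigma_{\min}(X)>0$, $\chi=0$ and $0<\eta_k\le3/(2\|X\|_2^2)$. If $m\ge C\kappa^6n/(\delta\underline\sigma^2)$ for a suitable absolute $C$, then with probability at least $1-\delta$,*

$$\mathcal L(k+1)\le(1-\eta_k\underline\sigma^2/16)\,\mathcal L(k)\qquad\text{for all }k.$$

**Proof.** Let $e=f-y$, $R=1/(1024\kappa^2)$ and $D=18\|e(0)\|/\underline\sigma$. By Markov's and Hoeffding's inequalities, the following hold with probability at least $1-\delta$. First, $\|e(0)\|^2\le3n/\delta$, so that $D^2\le R^3m$. Second, each sample initially has at least $m/3$ active neurons and at most $2Rm$ pre-activations in $[-R,R]$.

If $\|W-W(0)\|_{\rm F}\le D$, at most $Rm$ neurons have moved farther than $R$. Suppose $W(k)$ and $W(k+1)$ both lie in this ball. Then, on each sample, all but $4Rm$ neurons have their initial activation at both times. In particular, at least $m/4$ are active.

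Let $J$ be the Jacobian at $W(k)$. The gradient $g=J^\top e$ has blocks $\sigma_rX\Psi_re/\sqrt m$, where $\Psi_r$ is the diagonal matrix of activations of neuron $r$. Hence $\|g\|\ge\underline\sigma\|e\|/2$.

Replace the activations by the secant slopes of $\phi$ between the two iterates. This gives a matrix $\widetilde J$ with

$$e(k+1)=e-\eta_k\widetilde Jg,\qquad\|\widetilde J\|_2\le\|X\|_2,\qquad\|(\widetilde J-J)^\top e\|\le\sqrt{4R}\,\|X\|_2\|e\|\le\|g\|/8 .$$

Expanding the square yields $\|e(k+1)\|^2\le\|e\|^2-\eta_k\|g\|^2/4$. This gives the stated contraction, and also

$$\eta_k\|g\|\le\frac{16}{\underline\sigma}\big(\|e(k)\|-\|e(k+1)\|\big).$$

Thus the steps analyzed so far have total length at most $16\|e(0)\|/\underline\sigma$. The next step has length at most $3\|e(0)\|/(2\|X\|_2)$, so it too ends in the ball. Induction completes the proof. ∎

**Necessity.** An almost everywhere limit of step functions is measurable. For well-conditioned data, $\underline\sigma\ge1/\kappa=n^{-o(1)}$. For $\alpha>1$, Lemma 11 with $\delta=n^{-(\alpha-1)/2}$ gives $P_n(\lceil n^\alpha\rceil)\to1$.

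**Sufficiency.** Choose step functions $p^{(j)}:(0,1)\to[0,1]$, $j\ge2$, that equal one near $1$ and converge to $p$ almost everywhere. Let $0<\alpha_1<\dots<\alpha_q<1$ be breakpoints for $p^{(j)}$. Let $U_j$ be an open set of measure at most $2^{-j}$ containing $0$ and these points.

Apply Theorem 1 with $L=\log^2n$, $M_\ell=n^{\alpha_\ell}$, $\delta=1/j$, and the values of $p^{(j)}$. The constant step $\|X\|_2^{-2}\le1$ is admissible. We obtain increasing integers $N_j$ such that, for every $n\ge N_j$, some dataset satisfies $\|G-I\|_{\rm F}\le1/j$ and

$$|P_n(\lceil n^\alpha\rceil)-p^{(j)}(\alpha)|\le1/j\qquad\text{for all }\alpha\in(0,1)\setminus U_j .$$

Use these datasets for $N_j\le n<N_{j+1}$. By the Borel–Cantelli lemma, almost every $\alpha$ lies in only finitely many $U_j$. Hence $P_n(\lceil n^\alpha\rceil)\to p(\alpha)$ almost everywhere on $(0,1)$, and Lemma 11 covers $\alpha>1$.

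The law of the pre-activation process depends on the inputs only through $G$. We may therefore replace $X$ by $G^{1/2}$ and take $d=n$. ∎

## 5 Concluding Remarks, Conjectures and Reflections

For well-conditioned data in very high dimension, widths above $n^{1+o(1)}$ always succeed. Below that scale, any dependence of the success probability on the width exponent is possible. A sufficient width for a dataset bounds its last transition, and it can be exponentially larger than the first width at which training succeeds.

The results have limits. They are asymptotic, the mixture is designed and depends on $n$, and we do not claim that re-entrance is typical of real data. Exact interpolation on saturated gates uses the label zero. The proof also uses initial output weights of equal magnitude. Finally, it leaves an undecided window of multiplicative size $L^2$ around each $M_\ell$.

We end with three unproved conjectures.

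1. Re-entrant phases also occur with labels $\pm1$ and Gaussian output weights.
2. They persist under mini-batch training and in deeper ReLU networks.
3. Any fixed number of transitions can be made sharp, each occurring within a factor $1+o(1)$ of a prescribed width.

## References

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

Z. Chen, E. Vanden-Eijnden, and J. Bruna. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022. arXiv:2204.10782.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

L. Dana, L. Pillaud-Vivien, and F. Bach. Convergence of shallow ReLU networks on weakly interacting data. *NeurIPS*, 2025. arXiv:2502.16977.

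S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

P. He. Demystifying the global convergence puzzle of learning over-parameterized ReLU nets in very high dimensions. arXiv:2206.03254, 2022.

D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *Journal of Machine Learning Research*, 23, 2022.

A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. arXiv:2206.12802, 2022.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1(1):84–105, 2020.

A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323, 2022.

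I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

Z. Song and X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.
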